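# A LARGE-UPDATE INTERIOR-POINT ALGORITHM FOR LO THAT BEATS THE $\sqrt n$ BOUND UNLESS SOME VARIABLE GROWS BY A FACTOR OF NEARLY $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a large-update primal-dual interior-point algorithm for linear optimization in which kernel-function steps are preceded by corrector steps. Every iteration, of either kind, solves one Newton-type system. For a fixed update parameter and a well-centered, strictly feasible starting point, the algorithm never needs more than $O(\sqrt n\log\frac n\varepsilon)$ iterations. If no primal variable or dual slack grows by more than a factor $R\ge1$ from one targeted $\mu$-center to the next, it needs only
$$O\Big(\min\big\{R^2\log n,\ (nR\log n)^{1/3}\big\}\log\frac n\varepsilon\Big)$$
iterations, without knowing $R$. We exhibit problems on which it takes $O(\log n\log\frac n\varepsilon)$ iterations, while every method that moves along line segments in an $\ell_2$-neighborhood of the central path takes $\Omega(\sqrt n)$.

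**Keywords:** linear optimization; kernel function; large-update methods; corrector steps; iteration complexity bound.

## 1. Introduction

We study the linear optimization (LO) problem and its dual,
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$.

A large-update interior-point method (IPM) multiplies the barrier parameter $\mu$ by a constant $1-\theta$ and then returns to the vicinity of the central path. With the logarithmic barrier, its classical iteration bound is $O(n\log\frac n\varepsilon)$. Peng et al. [18] lowered this to $O(\sqrt n\log n\log\frac n\varepsilon)$, and Bai et al. [3] developed a general analysis for kernel functions. Li, Zhang and Ji [14] obtained the same bound from another kernel function. They asked whether some kernel function attains, or even improves on, the small-update bound $O(\sqrt n\log\frac n\varepsilon)$. Ai and Zhang [1] attained that order in a wide neighborhood with a different direction. Touil and Fathi-Hafshejani [22] report a kernel function that bridges the large-update and small-update bounds.

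Less is known below $\sqrt n$. Lee and Sidford [13] replaced $n$ by the rank, up to logarithms, which gives no gain when $m$ and $n-m$ are both proportional to $n$. The exponent $\frac13$ has been reached for unit-capacity flows [11] and for problems with M-matrices [24]. It also arises for objectives whose Hessian is stable on balls of fixed radius [5], a property that the logarithmic barrier lacks. Instance-dependent bounds use the curvature integral [21] or the straight line complexity [2]. The method of Dadush et al. [6] is optimal, up to a constant, among methods that stay in an $\ell_2$-neighborhood of the central path.

Our bound depends only on the $\mu$-centers at which the algorithm aims. Up to a constant normalization, let $u_i$ be the larger of the factors by which $x_i$ and $s_i$ are multiplied between two consecutive centers. For fixed $\theta$ and a well-centered start, we prove that the corresponding outer iteration costs
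$$O\Big(\min\Big\{\sqrt n,\ \min_{t\ge1}\big(t^2\log n+\|[u/t-e]_+\|\big)\Big\}\Big)$$
iterations (Theorem 2). The mean of the $u_i$ is always bounded, and more information about them gives a smaller bound.

| Assumption on $u$ | Iterations per outer iteration |
|---|---|
| none (bound of [14]) | $O(\sqrt n\log n)$ |
| none | $O(\sqrt n)$ |
| bounded mean of $u_i^2$ | $O((n\log n)^{1/3})$ |
| bounded mean of $u_i^q$, fixed $q\ge2$ | $O(n^{2/(q+4)}\log n)$ |
| all $u_i\le R$ | $O(\min\{R^2\log n,(nR\log n)^{1/3}\})$ |

The last bound is $o(\sqrt n)$ whenever $R=o(\sqrt n/\log n)$. To our knowledge, the last three rows are new for general LO. By Theorem 4, no method that moves along line segments in an $\ell_2$-neighborhood can achieve them. We do not lower the worst-case order below $\sqrt n\log\frac n\varepsilon$, and the last three rows need corrector steps that the generic algorithm of [3], [14] does not have.

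Several ingredients are borrowed. Our kernel function gives extra weight to small complementarity products, as the direction of [1] does. The correctors are Peaceman–Rachford iterations [16] for a smoothed complementarity equation of the kind used in [10], and the first of them is Darvay's direction [7]. Splitting methods were used inside an IPM in [15], and repeated correctors with one factorization in [9]. Truncating the nonlinearity outside a box follows the quadratic extensions of Bubeck et al. [4] for $\ell_p$ regression. The auxiliary problem is a big-$M$ construction as in [12]. The main new step is to show that the truncated equation gives a warm start whose cost depends only on the entries of $u$ above the truncation level (Lemmas 4 and 6).

Section 2 states the algorithm, and Section 3 treats the kernel function. Section 4 analyzes the warm start, and Section 5 derives the iteration bounds. Section 6 contains the example, and Section 7 concludes.

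Products, quotients, maxima and scalar functions of vectors are taken coordinatewise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $[t]_+=\max\{t,0\}$. We assume $0<\varepsilon\le1$ and fix $\theta\in(0,1)$. Implied constants may depend on $\theta$.

## 2. Preliminaries

Assume that (P) and (D) are strictly feasible. We suppress $y$, which is determined by $s$. For every $\mu>0$ there is a unique strictly feasible pair $(x(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu e$. It is called the $\mu$-center and depends smoothly on $\mu$ [20]. Any two pairs that satisfy the equality constraints obey
$$(x-x')^T(s-s')=0.\tag{1}$$

For a strictly feasible pair and a parameter $\mu$, put $v=\sqrt{xs/\mu}$ and $\bar A=A\,\mathrm{diag}(x/v)$. Let $P$ be the orthogonal projection onto $W=\ker\bar A$. The scaled Newton system with right-hand side $g$ is
$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=g.\tag{2}$$
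Its solution is $d_x=Pg$, $d_s=(I-P)g$. A step of size $\alpha$ leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. *Every solution of a system of the form (2) is counted as one iteration.*

Call a strictly feasible pair *$\mu$-centered* if $\|v-e\|\le\frac15$.

**Lemma 1** *For a strictly feasible pair, define $\kappa>0$ by $x=v\kappa\,x(\mu)$, so that $s=v\kappa^{-1}s(\mu)$. Then*
$$\sum_i v_i(\kappa_i+\kappa_i^{-1}-2)=\|v-e\|^2 .$$
*If the pair is $\mu$-centered, then $\frac45\le\kappa_i\le\frac54$ for all $i$.*

**Proof.** Sum the identity
$$(v_i\kappa_i-1)(v_i\kappa_i^{-1}-1)=(v_i-1)^2-v_i(\kappa_i+\kappa_i^{-1}-2)\tag{3}$$
over $i$. The left side sums to zero by (1). For a $\mu$-centered pair $v_i\ge\frac45$, so $\kappa_i+\kappa_i^{-1}\le2+\frac1{20}=\frac45+\frac54$. ∎

Set
$$N=\max\Big\{\frac n{1-\theta},\,2^{14}\Big\},\qquad \ell(r)=\lceil3r^2\log N\rceil .$$
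Then $N=\Theta(n)$ and $117\le\ell(2)\le\sqrt N$.

At the start of an outer iteration we have a $\mu$-centered pair $(x,s)$ and a target $\mu_+\in[(1-\theta)\mu,\mu]$. The *growth vector* is
$$u=\sqrt{\frac{\mu}{\mu_+}}\,\max\Big\{\frac{x(\mu_+)}{x(\mu)},\frac{s(\mu_+)}{s(\mu)}\Big\}.\tag{4}$$
It is used only in the analysis.

In this situation we form $v,\bar A,W,P$ with the parameter $\mu_+$, and let a *scaled pair* $(\xi,\zeta)$ stand for $(x\xi/v,\,s\zeta/v)$. The latter satisfies the equality constraints exactly when
$$\xi\in v+W,\qquad \zeta\in v+W^\perp,\tag{5}$$
and its complementarity vector is $\mu_+\xi\zeta$. Let $(\xi^*,\zeta^*)$ be the scaled $\mu_+$-center, so that $\xi^*\zeta^*=e$.

**Lemma 2** *In this situation:*

(a) $v\ge\frac45e$, $\ \|v-e\|\le\frac65\sqrt N$, $\ \|[e-v]_+\|_1\le\frac15\sqrt N$;

(b) $\max\{\xi^*,\zeta^*\}\le\frac54u$, $\ \|u\|_1\le2N$, $\ \|\xi^*+\zeta^*\|_1\le3N$.

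**Proof.** We have $v=\sqrt{\mu/\mu_+}\,v^-$ with $\|v^--e\|\le\frac15$. Hence $v\ge v^-\ge\frac45e$ and $\|v-e\|\le\|v\|\le\frac65\sqrt N$. Also $\|[e-v]_+\|_1\le\sqrt n\,\|v^--e\|$. This proves (a).

With $\kappa$ from Lemma 1 for the parameter $\mu$,
$$\xi^*=\kappa^{-1}\sqrt{\frac\mu{\mu_+}}\,\frac{x(\mu_+)}{x(\mu)},\qquad \zeta^*=\kappa\sqrt{\frac\mu{\mu_+}}\,\frac{s(\mu_+)}{s(\mu)} .$$
Applying (1) to the two centers gives the well-known identity (cf. [23])
$$\sum_i\Big(\frac{x_i(\mu_+)}{x_i(\mu)}+\frac{s_i(\mu_+)}{s_i(\mu)}\Big)=n\Big(1+\frac{\mu_+}\mu\Big)\le2n .$$
Together with $\frac45\le\kappa_i\le\frac54$, these give (b). ∎

The algorithm uses two procedures. Inner, defined in Section 3, is the usual loop of damped kernel-function steps. Trial$(r)$, defined in Section 4, either returns a pair that is centered for the new parameter or reports failure.

**Algorithm 1: Large-update algorithm with correctors**

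```
Input: θ, ε, and a 1-centered pair (x,s)
μ := 1
while 2nμ > ε do
    μ := (1-θ)μ
    for r = 2, 4, 8, ... as long as ℓ(r) ≤ √N do
        run Trial(r) from (x,s)
        if it succeeds, replace (x,s) by its output and leave the for-loop
    end
    if no trial succeeded, run Inner from (x,s)
end
```

**Remark 1** If no centered pair is available, the self-dual embedding [20] supplies one. The growth vectors then refer to the embedded problem.

## 3. The new kernel function and its properties

Define
$$\psi(t)=\frac{t^2-1}2-\log t+\frac p2\Big[\frac34-t\Big]_+^2,\qquad p=30\sqrt N,$$
and $\Psi(v)=\sum_i\psi(v_i)$. The function $\psi$ is continuously differentiable, tends to infinity at $0$ and at $\infty$, and satisfies $\psi(1)=\psi'(1)=0$. It departs from the definition of a kernel function in [14] only in having no second derivative at $t=\frac34$. Since $\psi(t)-t^2/2$ is convex,
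$$\tfrac12\|v-e\|^2\le\Psi(v)\le\tfrac12\|\nabla\Psi(v)\|^2.\tag{6}$$

**Procedure Inner.** While $\Psi(v)>\tau:=\frac1{200}$, solve (2) at the current pair with $g=-\nabla\Psi(v)$, and take the step $\alpha=1/(20\|g\|)$.

We measure progress by
$$\Phi(v)=\|v-e\|+\|[e-v]_+\|_1,$$
and we write $h(v)=[\frac34e-v]_+$. The next two results hold for an LO problem with any number of variables.

**Lemma 3** *Suppose that $\Psi(v)>\tau$, $\|h(v)\|\le\frac14$ and $\Phi(v)\le p/15$. Then one step of Inner gives a strictly feasible pair with*
$$\|h(v_+)\|\le\tfrac14,\qquad \Phi(v_+)\le\Phi(v)-\tfrac1{200}.$$

**Proof.** Write $h=h(v)$. We have $v\ge\frac12e$ and $g=(e+v^{-1})(e-v)+ph$, so
$$\|g\|\le3\|v-e\|+p\|h\|.\tag{7}$$
By (6), $\|g\|>\frac1{10}$, so $\alpha<\frac12$. The step is strictly feasible because $\alpha\|d_x\|,\alpha\|d_s\|\le\frac1{20}$.

Put $w=v+\frac\alpha2g$. Each $w_i$ lies between $v_i$ and $1$. For $v_i\ge\frac34$ this follows from $\frac\alpha2(1+v_i^{-1})\le1$. For $v_i<\frac34$ it follows from $0\le w_i-v_i\le\frac1{40}$. Moreover,
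$$|w_i-v_i|\ge\tfrac\alpha2\big(|1-v_i|+ph_i\big).$$
Therefore $h(w)\le[1-\frac{\alpha p}2]_+h$ and, by (7),
$$\Phi(w)\le\Phi(v)-\tfrac\alpha2\big(\|v-e\|+p\|h\|_1\big)\le\Phi(v)-\tfrac\alpha6\|g\|=\Phi(v)-\tfrac1{120}.$$

Next, $v_+^2=w^2-\delta^2$ with $\delta=\frac\alpha2(d_x-d_s)$, and $\|\delta\|=\frac1{40}$ by orthogonality. Since $w\ge\frac12e$,
$$\|w-v_+\|_1\le2\|\delta\|^2=\tfrac1{800}.$$
Thus $\Phi(v_+)\le\Phi(v)-\frac1{120}+\frac1{400}\le\Phi(v)-\frac1{200}$, and $\|h(v_+)\|\le\|h(w)\|+\frac1{800}$.

If $\|h\|\le\frac15$, the bound on $h(v_+)$ follows at once. Otherwise $3\|v-e\|\le p/5\le p\|h\|$, so (7) gives $\frac{\alpha p}2\|h\|\ge\frac\alpha4\|g\|=\frac1{80}$. Then $\|h(w)\|\le\|h\|-\frac1{80}$, and the bound follows again. ∎

**Corollary 1** *If initially $v\ge\frac34e$ and $\Phi(v)\le2\sqrt N$, then Inner stops after at most $200\,\Phi(v)$ iterations, and its final iterate satisfies $\|v-e\|\le\frac1{10}$.*

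**Proof.** Apply Lemma 3 inductively, and use (6) at termination. ∎

By Lemma 2(a), Inner recenters after an update of $\mu$ in at most $400\sqrt N$ iterations. For large $n$ it also needs $\Omega(\sqrt n)$ of them, since the update moves $v$ by $\Omega(\sqrt n)$ and each step moves it by $O(1)$. Any further gain must therefore come from a better starting point.

## 4. Analysis of the algorithm

We work in the situation of Lemma 2. Fix $r\ge2$ with $\ell:=\ell(r)\le\sqrt N$, and put
$$T=T(r)=\Big\|\Big[\frac{5u}{4r}-e\Big]_+\Big\| .$$

### 4.1. The corrector steps

The matrix $U=2P-I$ is symmetric and orthogonal. For every $z\in\mathbb R^n$, the vectors
$$\xi(z)=v+Uz+z,\qquad \zeta(z)=v+Uz-z$$
satisfy (5), although they need not be positive. With $f(t)=\sqrt{1+t^2}$, define the shift $a=a(z)=f(z)-v-Uz$. Then
$$\xi^0:=\xi(z)+a=f(z)+z,\qquad \zeta^0:=\zeta(z)+a=f(z)-z\tag{8}$$
are positive and satisfy $\xi^0\zeta^0=e$. The cost of removing the shift will be governed by
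$$E(z)=|a|^T\big(\xi^*+\zeta^*+\xi^0+\zeta^0+|a|\big).$$

Put $z_r=\frac12(r-r^{-1})$ and $\gamma=f'(z_r)=\frac{r^2-1}{r^2+1}$. Continue $f$ by its tangents outside $[-z_r,z_r]$:
$$f_r(t)=\begin{cases}f(t),&|t|\le z_r,\\ f(z_r)+\gamma(|t|-z_r),&|t|>z_r.\end{cases}$$
Then $0<f_r\le f$, and $f_r$ is $\gamma$-Lipschitz.

Starting from $z^0=0$, a *corrector step* solves (2) with $g=2(f_r(z^k)-v)$ and sets
$$z^{k+1}=\tfrac12(d_x-d_s)=U\big(f_r(z^k)-v\big).\tag{9}$$
All these systems have the same matrix. The shift $a(z^{k+1})=f(z^{k+1})-f_r(z^k)$ needs no further system. The map in (9) is a $\gamma$-contraction, so it has a unique fixed point $\bar z$, and $v+U\bar z=f_r(\bar z)$.

**Lemma 4** $E(\bar z)\le22\,T^2$.

**Proof.** Write $\xi,\zeta,a$ for the values at $\bar z$, and let $\mathcal I=\{i:|\bar z_i|>z_r\}$. We have $a=f(\bar z)-f_r(\bar z)\ge0$. For $i\notin\mathcal I$ we have $a_i=0$ and $\xi_i\zeta_i=1$ with $\xi_i>0$. Hence $(\xi_i-\xi_i^*)(\zeta_i-\zeta_i^*)\le0$ for these indices.

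Let $\bar z_i>z_r$. Since $f(z_r)\pm z_r=r^{\pm1}$ and $\frac{1-\gamma}{1+\gamma}=r^{-2}$, there are $\lambda_i,\beta_i>0$ with
$$\xi_i=r(1+\lambda_i),\quad \zeta_i=\frac{1-\lambda_i}r,\qquad \xi_i^*=r\beta_i,\quad \zeta_i^*=\frac1{r\beta_i}.$$
If $\bar z_i<-z_r$, the same holds with the primal and dual symbols exchanged. All expressions below are invariant under this exchange. By Lemma 2(b), $\sum_{\mathcal I}[\beta_i-1]_+^2\le T^2$.

For $i\in\mathcal I$, expansion gives
$$-(\xi_i-\xi_i^*)(\zeta_i-\zeta_i^*)=\lambda_i^2+\lambda_i(\beta_i^{-1}-\beta_i)+\frac{(1-\beta_i)^2}{\beta_i}.$$
By (5), $(\xi-\xi^*)^T(\zeta-\zeta^*)=0$, so these quantities have a nonpositive sum over $\mathcal I$. Using $[\beta-\beta^{-1}]_+\le2[\beta-1]_+$, we obtain
$$\|\lambda\|^2+\sum_{\mathcal I}\lambda_i[\beta_i^{-1}-\beta_i]_+\le2\sum_{\mathcal I}\lambda_i[\beta_i-1]_+\le2\|\lambda\|T .$$
Hence $\|\lambda\|\le2T$, and
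$$\|\lambda\|^2+\sum_{\mathcal I}\lambda_i[\beta_i^{-1}-\beta_i]_+\le4T^2,\qquad \sum_{\mathcal I}\lambda_i[\beta_i-1]_+\le2T^2.\tag{10}$$

From $(\xi_i+a_i)(\zeta_i+a_i)=1$ and $\xi_i\zeta_i=1-\lambda_i^2$ we get $a_i(\xi_i+\zeta_i+a_i)=\lambda_i^2$. Also $\xi_i+\zeta_i\ge(r-r^{-1})(1+\lambda_i)\ge\frac34r(1+\lambda_i)$. Therefore
$$a_i(\xi_i^0+\zeta_i^0+a_i)\le3\lambda_i^2,\qquad a_i\le\frac4{3r}\min\{\lambda_i,\lambda_i^2\}.$$
Since $\beta\le1+[\beta-1]_+$, $\ \beta^{-1}\le1+[\beta^{-1}-\beta]_+$ and $r\ge2$, the second bound yields
$$a_i(\xi_i^*+\zeta_i^*)\le\tfrac43\big(\lambda_i^2+\lambda_i[\beta_i-1]_+\big)+\tfrac13\big(\lambda_i^2+\lambda_i[\beta_i^{-1}-\beta_i]_+\big).$$
Summing and using (10) gives $E(\bar z)\le(12+8+\frac43)T^2\le22T^2$. ∎

**Lemma 5** $E(z^\ell)\le22\,T^2+1$.

**Proof.** We have $(1-\gamma)^{-1}=\frac12(r^2+1)\le\frac58r^2$ and $r^2\le\sqrt N$. The contraction property and Lemma 2(a) give
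$$\|\bar z\|\le\frac{\|e-v\|}{1-\gamma}\le N,\qquad \Delta:=\|z^\ell-\bar z\|\le N\exp\Big(-\frac{8\ell}{5r^2}\Big)\le N^{-3}.$$
Write $E(z)=|a(z)|^TF(z)$ with $F(z)=\xi^*+\zeta^*+2f(z)+|a(z)|$. The maps $a$ and $F$ are Lipschitz with constants $2$ and $4$. Since $0\le a(\bar z)\le f(\bar z)$ and $\|f(\bar z)\|\le2N$, Lemma 2(b) gives $\|a(\bar z)\|\le\|F(\bar z)\|\le9N$. Thus
$$E(z^\ell)-E(\bar z)\le54N\Delta+8\Delta^2\le1,$$
and Lemma 4 completes the proof. ∎

### 4.2. Removing the shift

Take $a,\xi^0,\zeta^0$ at $z=z^\ell$, and put $M=\ell^2$. Consider the following LO problem in the $n+2$ nonnegative variables $(\xi,\nu,\rho)$:
$$(AP)\qquad\min\big\{(\zeta^0)^T\xi+M\nu+\rho:\ \ \bar A(\xi-\nu a)=\bar Av,\ \ a^T\xi+\rho=a^T\xi^0+M\big\}.$$
Its matrix has full row rank. With multipliers $(y,y_0)$, the dual slacks of $\xi,\nu,\rho$ are
$$\zeta=\zeta^0-\bar A^Ty-y_0a,\qquad \sigma=M+a^T\bar A^Ty,\qquad \pi=1-y_0 .$$
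By (8), every feasible pair of (AP) yields a scaled pair
$$(\xi',\zeta')=(\xi-\nu a,\ \zeta-\pi a)\tag{11}$$
that satisfies (5).

The primal point $(\xi^0,1,M)$ and the dual slack $(\zeta^0,M,1)$ are strictly feasible for (AP). For the barrier parameter $1$, their $v$-vector is $(e,\ell,\ell)$. Only two coordinates are off center, and $\Phi\le2\ell$.

**Procedure Trial$(r)$.**

1. Perform $\ell(r)$ corrector steps.
2. Run Inner on (AP) from the above pair, with barrier parameter $1$.
3. Form (11). If $\xi',\zeta'>0$ and $\|\sqrt{\xi'\zeta'}-e\|\le\frac15$, return the $\mu_+$-centered pair $(x\xi'/v,\,s\zeta'/v)$. Otherwise report failure.

**Lemma 6** *If $M\ge200E(z^\ell)$, then the trial succeeds.*

**Proof.** The points $(\xi^*,0,\rho^*)$ and $(\zeta^*,\sigma^*,0)$ satisfy the equality constraints of (AP) and its dual, where
$$\rho^*=M+a^T(\xi^0-\xi^*),\qquad \sigma^*=M+a^T(\zeta^0-a-\zeta^*).$$
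Both numbers are at least $M-E(z^\ell)\ge0.995M$.

Let $(\xi,\nu,\rho)$, $(\zeta,\sigma,\pi)$ be the output of Inner, with $v$-vector $\hat v$. Corollary 1 gives $\|\hat v-e\|\le0.1$. For $i\le n$ write $\xi_i=\hat v_i\kappa_i\xi_i^*$ and $\zeta_i=\hat v_i\kappa_i^{-1}\zeta_i^*$. Relation (1) for (AP), together with (3), gives
$$\sum_{i\le n}\hat v_i(\kappa_i+\kappa_i^{-1}-2)+\nu\sigma^*+\pi\rho^*=\sum_{i\le n}(\hat v_i-1)^2+\nu\sigma+\rho\pi\le2.43 .$$
Every term on the left is nonnegative. Hence $\nu,\pi\le2.5/M$ and $\kappa_i+\kappa_i^{-1}\le4.7$. The latter implies $1/\xi_i\le6\zeta_i^*$ and $1/\zeta_i\le6\xi_i^*$. Consequently
$$\sum_i\Big(\frac{\nu|a_i|}{\xi_i}+\frac{\pi|a_i|}{\zeta_i}\Big)\le\frac{15E(z^\ell)}M\le0.075,$$
so $\xi',\zeta'>0$.

Finally, $\sqrt{\xi_i'\zeta_i'}/\hat v_i$ is the geometric mean of $1-\nu a_i/\xi_i$ and $1-\pi a_i/\zeta_i$, and so lies between them. Thus $\|\sqrt{\xi'\zeta'}-e\|\le0.1+1.1\cdot0.075<\frac15$. ∎

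**Theorem 1** *Let $(x,s)$ be $\mu$-centered, $\mu_+\in[(1-\theta)\mu,\mu]$, $r\ge2$ and $\ell(r)\le\sqrt N$. Then Trial$(r)$ takes at most $401\,\ell(r)$ iterations, and it succeeds if $\ell(r)\ge100\,T(r)$.*

**Proof.** There are $\ell$ corrector steps and, by Corollary 1, at most $400\ell$ steps of Inner. If $\ell\ge100T$, then $\ell\ge117$ and Lemma 5 give
$$200E(z^\ell)\le4400T^2+200\le\ell^2=M.$$
Lemma 6 now applies. ∎

## 5. Iteration complexity

Define
$$\omega(u)=\min_{t\ge1}\big\{t^2\log n+\|[u/t-e]_+\|\big\}.$$

**Lemma 7** *An outer iteration of Algorithm 1 that starts from a centered pair and has growth vector $u$ ends with a centered pair after $O(\min\{\sqrt n,\omega(u)\})$ iterations.*

**Proof.** The output is centered, by the acceptance test or by Corollary 1.

We have $2\ell(r)\le\ell(2r)\le4\ell(r)$. By Theorem 1, all trials up to the value $r$ together cost at most $802\ell(r)$. Including a final call of Inner, the outer iteration therefore costs at most $1202\sqrt N$.

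Fix $t\ge1$ and put $B=\|[u/t-e]_+\|$. Let $r$ be the first of $2,4,8,\dots$ with $r\ge\frac54t$ and $\ell(r)\ge100B$. By minimality, $r<\frac52t$ or $\ell(r)<400B$. Hence $\ell(r)=O(t^2\log n+B)$.

If $\ell(r)\le\sqrt N$, then Trial$(r)$ succeeds whenever it is reached, because $T(r)\le B$. The cost is then at most $802\ell(r)$. If $\ell(r)>\sqrt N$, the cost is at most $1202\sqrt N\le1202\ell(r)$. Minimizing over $t$ completes the proof. ∎

**Theorem 2** *Fix $\theta\in(0,1)$ and start Algorithm 1 from a $1$-centered pair. Let $u^j$ be the growth vector (4) between $\mu_{j-1}$ and $\mu_j=(1-\theta)^j$. The algorithm stops after $J\le\lceil\theta^{-1}\log\frac{2n}\varepsilon\rceil$ outer iterations, with a strictly feasible pair satisfying $x^Ts\le\varepsilon$. The total number of iterations is*
$$O\Big(\sum_{j=1}^J\min\{\sqrt n,\ \omega(u^j)\}\Big).$$
*In particular, it is always $O(\sqrt n\log\frac n\varepsilon)$.*

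**Proof.** The bound on $J$ follows from $(1-\theta)^j\le\exp(-\theta j)$. At termination, $x^Ts=\mu\|v\|^2\le\frac{36}{25}n\mu\le\varepsilon$. Summing Lemma 7 over $j$ gives the iteration bound. ∎

**Corollary 2** *Under the assumptions of Theorem 2, the following hold.*

(a) *If $R\ge1$, $x(\mu_j)\le Rx(\mu_{j-1})$ and $s(\mu_j)\le Rs(\mu_{j-1})$ for all $j\le J$, then the number of iterations is*
$$O\Big(\min\big\{R^2\log n,\ (nR\log n)^{1/3},\ \sqrt n\big\}\log\frac n\varepsilon\Big).$$

(b) *If $q\ge2$ is fixed and $\frac1n\sum_i(u_i^j)^q=O(1)$ uniformly in $j\le J$, then the number of iterations is*
$$O\Big(n^{\frac2{q+4}}(\log n)^{\frac q{q+4}}\log\frac n\varepsilon\Big).$$

**Proof.** For $q\ge2$ we have $[u_i/t-1]_+^2\le(u_i/t)^q$, so $\omega(u)\le t^2\log n+(\|u\|_q/t)^{q/2}$. Choose $t$ to make the two terms equal, or $t=1$ if that value is below $1$. This gives
$$\omega(u)\le2\log n+2\big(\|u\|_q^2\log n\big)^{q/(q+4)},\tag{12}$$
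which proves (b).

In (a), $\|u^j\|_\infty\le R/\sqrt{1-\theta}$. Taking $t=R/\sqrt{1-\theta}$ gives $\omega(u^j)=O(R^2\log n)$. By Lemma 2(b), $\|u^j\|^2\le\|u^j\|_1\|u^j\|_\infty=O(nR)$. So (12) with $q=2$ gives the middle term. ∎

A sharp turn of the central path can make a single $u_i$ large. Shortening the update near such turns gives a complementary bound. Put
$$\chi(\mu)=\tfrac12\log\frac{x(\mu)}{s(\mu)},\qquad \mathcal L=\int_{\varepsilon/(2n)}^1\|\chi'(\mu)\|_\infty\,d\mu .$$
The vectors $\mu x'(\mu)/x(\mu)$ and $\mu s'(\mu)/s(\mu)$ are orthogonal and sum to $e$. Hence
$$\|\mu\chi'(\mu)\|=\tfrac12\sqrt n.\tag{13}$$
Thus the classical bound $\sqrt n\log\frac n\varepsilon$ is, in order, the Euclidean length of the curve $\chi$ (cf. [17]). The quantity $\mathcal L$ is its length in the maximum norm.

Consider the following variant of an outer iteration, in which all trials start from the current $\mu$-centered pair.

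1. Run Trial$(2)$ with target $(1-\theta)\mu$. If it succeeds, accept its output and end the outer iteration.
2. Otherwise put $\mu_s=\mu$ and $\mu_f=(1-\theta)\mu$.
3. While $\log(\mu_s/\mu_f)>2/(5\sqrt n)$, run Trial$(2)$ with target $\sqrt{\mu_s\mu_f}$. This target replaces $\mu_s$ on success and $\mu_f$ on failure.
4. Accept the parameter $\mu_s$ and its centered pair.

**Theorem 3** *For fixed $\theta$ and a $1$-centered starting pair, this variant reaches $x^Ts\le\varepsilon$ in $O\big((\mathcal L+\log\frac n\varepsilon)\log^2n\big)$ iterations.*

**Proof.** An outer iteration has $O(\log n)$ trials of $O(\log n)$ iterations each. At most $O(\log\frac n\varepsilon)$ outer iterations end in step 1.

By (4), $u=\exp|\chi(\mu_+)-\chi(\mu)|$. If the maximum-norm length of $\chi$ on $[\mu_+,\mu]$ is at most $\frac25$, then $u\le\frac85e$. In that case $T(2)=0$, and the trial succeeds by Theorem 1.

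So in step 4 the length on $[\mu_f,\mu]$ exceeds $\frac25$. By (13), the length on $[\mu_f,\mu_s]$ is at most $\frac15$. The accepted move therefore covers length at least $\frac15$, and there are at most $5\mathcal L+1$ such moves. ∎

## 6. An example

We report no numerical experiments. Instead we prove a separation from methods confined to the neighborhood
$$\mathcal N(\eta)=\big\{(x,s)\text{ strictly feasible}:\ \|xs/\mu-e\|\le\eta,\ \ \mu=x^Ts/n\big\}.$$
The construction combines a regular polygon, as in Powell [19], with repeated constraints, as in Deza et al. [8].

**Theorem 4** *Fix $\theta,\eta\in(0,1)$. There are LO problems with arbitrarily large $n$ for which both of the following hold, with constants depending on $\theta$ and $\eta$.*

(a) *Algorithm 1, started at the $1$-center, takes $O(\log n\log\frac n\varepsilon)$ iterations.*

(b) *Every polygonal path in $\mathcal N(\eta)$ from $\mu=1$ to $\mu\le1-\theta$ has $\Omega(\sqrt n)$ segments.*

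**Proof.** *Construction.* The function
$$\phi_\mu(y)=\frac{y_1+y_2}\mu-\log y_1-\log y_2-\log(1-y_2)$$
has the minimizer $\Gamma(\mu)=\big(\mu,\ \mu+\frac12-\sqrt{\mu^2+1/4}\big)$. The curve $\Gamma$ is the graph of a strictly concave function. Hence $C=\Gamma([0,1-\theta])\cup\{\Gamma(1)\}$ lies on or below the line through $\Gamma(1-\theta)$ and $\Gamma(1)$, while $\Gamma(1-\frac\theta2)$ lies strictly above it. Fix a closed disk $\mathcal K$, of radius $\varrho$, that contains $C$ in its interior and misses $\Gamma(1-\frac\theta2)$.

Let $H$ be a large integer and $k=\lfloor c_0\sqrt H\rfloor$, where $c_0>0$ is chosen below. Problem (D) maximizes $-H(y_1+y_2)$ subject to:

- $H$ copies of each of $y_1\ge0$, $y_2\ge0$ and $y_2\le1$;
- the $k$ inequalities of a regular $k$-gon circumscribed about $\mathcal K$, whose slacks $s_1,\dots,s_k$ are the distances to the lines of its sides.

Thus $n=3H+k$. The feasible region is bounded and has interior points, so the central path exists. It satisfies
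$$H\nabla\phi_\mu(y(\mu))=\sum_{l\le k}\frac{\nabla s_l}{s_l(y(\mu))}.\tag{14}$$
Convexity and (14) give
$$\phi_\mu(y(\mu))\le\min_{\mathcal K}\phi_\mu+k/H.\tag{15}$$

*Proof of (a).* Let $\mu\in(0,1-\theta]\cup\{1\}$. On bounded subsets of its domain, $\phi_\mu$ is strongly convex uniformly in $\mu$. So (15) gives $y(\mu)-\Gamma(\mu)\to0$ as $H\to\infty$, uniformly in these $\mu$.

Hence $s_1,\dots,s_k$ and $1-y_2$ lie between positive constants. Then (14) gives $\nabla\phi_\mu(y(\mu))=O(k/H)$, so $y_1,y_2=\Theta(\mu)$. Every slack, and with it every $x_i=\mu/s_i$, changes by a bounded factor from $\mu_{j-1}$ to $\mu_j$. Corollary 2(a) applies with $R=O(1)$.

*Proof of (b).* Let $\hat y(\mu)$ minimize $\phi_\mu$ over $\mathcal K$. It is continuous in $\mu$. Consider the maximal open interval around $1-\frac\theta2$ on which $\Gamma(\mu)\notin\mathcal K$. At its two ends $\hat y=\Gamma$, so $\hat y$ takes different values there. Choose a closed subinterval $\mathcal J$ at whose ends $\hat y$ still takes different values.

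On $\mathcal J$ we have $\nabla\phi_\mu(\hat y(\mu))\ne0$. The polygons converge to $\mathcal K$, so (15), compactness and strict convexity give $y(\mu)\to\hat y(\mu)$ uniformly on $\mathcal J$. By (14), for large $H$,
$$\sum_{l\le k}\frac1{s_l(y(\mu))}\ge c_1H\qquad(\mu\in\mathcal J),\tag{16}$$
where $c_1>0$ does not depend on $c_0$.

We claim that $\min_{l\le k}s_l(y(\mu))=O(1/H)$ on $\mathcal J$. If $y(\mu)\notin\mathcal K$, this minimum is at most $\varrho(1-\cos\frac\pi k)$, as required. If $y(\mu)\in\mathcal K$, then $s_l\ge\varrho\min\{1,1-\cos\vartheta_l\}$, where $\vartheta_l$ is the angle between the $l$-th outer normal and a radius through $y(\mu)$. These angles are spaced by $2\pi/k$. So all but two of the terms in (16) sum to at most $c_2k^2$, with $c_2$ depending only on $\varrho$. Choose $c_0^2\le c_1/(2c_2)$. Then one of the two remaining slacks is at most $4/(c_1H)$, which proves the claim.

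For a point of $\mathcal N(\eta)$ we have $v_i\ge\sqrt{1-\eta}$ and $\|v-e\|\le1$. Lemma 1 then gives $\|s/s(\mu)-e\|=O(1)$. For $\mu\in\mathcal J$ this has two consequences.

- Because of the $H$ copies, $\|y-y(\mu)\|=O(H^{-1/2})$.
- Some polygon slack of $y$ is $O(1/H)$. So $y$ lies in an annulus of width $O(1/H)$ around the boundary of $\mathcal K$.

The given path has a subpath along which $\mu$ stays in $\mathcal J$ and passes from one end of $\mathcal J$ to the other. Its $y$-projection lies in the annulus and joins two points at distance $\Omega(1)$. A line segment inside the annulus has length $O(H^{-1/2})$. Hence there are $\Omega(\sqrt H)=\Omega(\sqrt n)$ segments. ∎

## 7. Concluding remarks

For a fixed update parameter and a centered start, Algorithm 1 removes the factor $\log n$ from the bound of [14] on every strictly feasible problem. It needs $o(\sqrt n)$ iterations in each outer iteration in which all variables grow by a factor $o(\sqrt n/\log n)$ between the two centers. It needs $O(\log n)$ when that growth is bounded. On the problems of Theorem 4, the usual theoretical ranking of large-update and small-update methods is therefore reversed. The constants are large and have not been optimized.

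Three questions remain open here. The first is whether the generic algorithm, without correctors, can attain similar bounds for some kernel function and step rule. The second is whether the terms $R^2$ and $(nR)^{1/3}$ can be lowered. The third is to find conditions on $(A,b,c)$ that guarantee small growth vectors in advance.
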